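\documentclass[10pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\CN}{\mathcal{C}_N}
\newcommand{\MN}{\mathfrak{M}_N}

\begin{document}

\title[Minimax MCE under correlated noise]{AN ASYMPTOTICALLY MINIMAX VERSION OF THE MINIMUM-CONTRAST ESTIMATOR FOR EVOLUTION EQUATIONS WITH UNKNOWN NOISE CORRELATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The drift parameter of a linear stochastic evolution equation with additive fractional noise is estimated from $N$ Fourier coordinates observed at $n$ fixed times. The noise intensities in the coordinates are known, but their correlations are arbitrary and unknown. The weighted minimum-contrast estimator of K\v r\'\i\v z may then be inconsistent, as it is for the heat equation with a point source. For every Hurst index $H\in(0,1)$, the minimax relative quadratic risk is shown to be asymptotically $1/(2nH^2\CN)$, where $\CN$ is a capacity of the set of logarithms of the observed eigenvalues. It is attained by weighting the coordinates with the equilibrium measure. For the heat equation, $\CN$ is asymptotic to an explicit multiple of $\ln N$, the weights $1/k$ are optimal, and the same risk is incurred on every neighbourhood of the point source, however small. Finally, one estimator is constructed which is asymptotically minimax and which keeps the speed $1/\sqrt N$, with the original variance, when the coordinates are independent.
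\end{abstract}

\maketitle

\section{Introduction}

This paper concerns drift estimation for linear stochastic partial differential equations (SPDEs) from Fourier coordinates of the solution. The observation times are fixed and the number $N$ of coordinates grows. The available methods may be grouped by what they assume about the noise:
\begin{itemize}
\item Maximum likelihood estimators (MLE) were studied in \cite{HR} and \cite{PR} for Wiener noise and in \cite{CLP} for a fractional Brownian motion (fBm). A least-squares estimator was studied in \cite{KS}. In these works the coordinates are independent.
\item The minimum-contrast estimator (MCE) of \cite{KL}, \cite{MP} and \cite{KM} allows general spatial correlations, including pointwise noise. Its consistency requires a growing time horizon.
\item The weighted MCE of K\v r\'\i\v z \cite{Kriz} rescales independent coordinates to a common variance and averages their squares. From $n$ time instants it estimates the drift with asymptotic relative variance $1/(2nH^2N)$, for any Hurst index $H$.
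\item Non-diagonalizable equations with Wiener noise are treated in \cite{Lot}, in \cite{AR}, where the noise operator is an unknown nuisance parameter, and in \cite{PaR}, which gives minimax lower bounds under measurement errors. These works use observations in continuous time.
\end{itemize}

The formula for the weighted MCE contains the intensities of the noise in the individual coordinates, but not its correlations. The moment identity behind it holds whatever the correlations are. It is therefore natural to ask: \emph{do the intensities alone suffice to recover the drift from finitely many snapshots, and with what precision?}\\

We show that they suffice, and we find the precision including the constant. The weighted MCE itself does not achieve this. For the heat equation it is inconsistent under every finite-dimensional noise (Proposition \ref{prop: equal}). However, coordinates which relax at very different speeds are almost independent, even when one and the same fBm drives them. Self-similarity makes the dependence a function of the difference of the logarithms of the eigenvalues. The effective sample size turns out to be the capacity $\CN$ of these logarithms with respect to the kernel $K^2$, where
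\begin{equation}\label{eq: K}
K(u)=\frac{\cosh((H-\frac12)u)}{\cosh(u/2)}.
\end{equation}
The main result (Theorem \ref{thm: minimax}) states that the minimax risk, taken over all estimators, is asymptotically $1/(2nH^2\CN)$. For the heat equation in dimension $d$ with $H=1/2$, this is $4d/(n\ln N)$. The loss comes from not knowing the correlations exactly. With simple eigenvalues, a known point source allows a risk of order $1/N$. If its correlations are only known to lie in $[1-\delta,1]$, the risk is asymptotically the same as with no knowledge at all. On the other hand, protection against all correlations costs nothing in the limit distribution when the coordinates are in fact independent (Theorem \ref{thm: combined}). We are not aware of an earlier estimator which is consistent in space for arbitrary correlations under this sampling scheme, nor of a lower bound for the problem.\\

Several ingredients are borrowed. Cross-covariances of fractional Ornstein-Uhlenbeck (fOU) processes with a common noise were calculated in \cite{Kal}. The characterization of equilibrium measures is classical potential theory, and for finite sets the capacity is the maximum diversity of \cite{LM}. Logarithmic averaging is familiar from the almost sure central limit theorem \cite{LP}. The lower bound uses a least favourable submodel in the sense of Stein \cite{Stein} and the van Trees inequality \cite{GL}. The main work is to realize such a submodel by genuine correlation matrices, and to hide the information carried by the memory of the fBm. The latter is done by choosing the correlations at random.\\

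As in \cite{Kriz}, the Hurst index and the intensities are taken as known. Continuous-time observations are not considered, since they reveal the correlations through quadratic covariations.\\

Section \ref{sec: setting} describes the model. Section \ref{sec: stat} derives the estimator and establishes its optimality for the stationary solution, and Section \ref{sec: nonstat} extends this to other initial conditions. Section \ref{sec: comparison} discusses equal weights, the combined estimator and the MLE. The construction behind the lower bound is carried out in the Appendix.

\section{Initial setting}\label{sec: setting}

Let $\mathcal V$ be a separable Hilbert space and $B^H$ a two-sided cylindrical fBm on $\mathcal V$ with $H\in(0,1)$. We study the equation
\begin{equation}\label{eq: SPDE}
dX(t)=\alpha AX(t)\,dt+\Phi\,dB^H(t),\qquad X(0)=X_0,
\end{equation}
where the unknown $\alpha$ lies in a given interval $I=[\alpha_-,\alpha_+]$ with $0<\alpha_-<\alpha_+<\infty$. The self-adjoint operator $A$ has an orthonormal eigenbasis $\{e_k\}$, and we assume throughout that
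\begin{equation}\label{eq: growth}
Ae_k=-\theta_ke_k,\qquad 0<\theta_1\le\theta_2\le\dots,\qquad \sum_{k}\theta_k^{-p}<\infty\ \text{ for some }p>0.
\end{equation}
The operator $\Phi$ need not commute with $A$. We write $\Phi^*e_k=\sigma_kf_k$ with $\sigma_k>0$ and $|f_k|_{\mathcal V}=1$. The processes $\beta^H_k(t)=\langle B^H(t),f_k\rangle$ are then jointly Gaussian standard fBms with
\[
\E\,\beta_j^H(t)\beta_k^H(s)=\frac{R_{jk}}2\left(|t|^{2H}+|s|^{2H}-|t-s|^{2H}\right),\qquad R_{jk}=\langle f_j,f_k\rangle_{\mathcal V}.
\]
The matrix $R$ ranges over the set $\mathcal R$ of all infinite positive semidefinite matrices with unit diagonal. The setting of \cite{Kriz} is $R=\Id$. For $\delta\ge0$, put
\[
\mathcal R_\delta=\{R\in\mathcal R:\ R_{jk}\ge1-\delta\text{ for all }j,k\}.
\]

\begin{Definition}
By the stationary solution and the solution started at $X_0=\sum_kx_k(0)e_k$ we mean the series $\sum_kz_k(t)e_k$ and $\sum_kx_k(t)e_k$, where
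\[
z_k(t)=\sigma_k\int_{-\infty}^te^{-\alpha\theta_k(t-s)}d\beta_k^H(s),\qquad
x_k(t)=z_k(t)+e^{-\alpha\theta_kt}\bigl(x_k(0)-z_k(0)\bigr).
\]
\end{Definition}

Suppose that $\sum_k\sigma_k^2(1+\theta_k)^{-\gamma}<\infty$ for some $\gamma$. The first series then converges in mean square in the norm $(\sum_k(1+\theta_k)^{2H-\gamma}v_k^2)^{1/2}$, and so does the second if $X_0$ is square integrable in this norm. This is Theorem 2.1 of \cite{Kriz}, whose proof involves only the second moments of individual coordinates.

The data are the coordinates $k=1,\dots,N$ at the times $t=1,\dots,n$, with $n\ge1$ fixed. The numbers $H$, $\theta_k$, $\sigma_k$ are known and $R$ is not. Constants $c,C>0$ may change from line to line, but never depend on $N$, $\alpha\in I$ or $R$.

\begin{Example}\label{ex: heat}
Let $A$ be the Dirichlet Laplacian on a smooth bounded domain in $\R^d$, so that $\theta_k\sim ck^{2/d}$ by Weyl's law. Noise which is white in space has $\sigma_k=1$ and $R=\Id$. A point source $\delta_\xi\,d\beta^H(t)$, placed off the nodal sets, has $\sigma_k=|e_k(\xi)|$ and $R_{jk}\equiv1$ after a choice of the signs of $e_k$. If the source is accompanied by an independent fractional noise which accounts for at most the fraction $\delta/2$ of each $\sigma_k^2$, then $R\in\mathcal R_\delta$.
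\end{Example}

\section{Estimation in stationary case}\label{sec: stat}

\subsection{Preliminaries}

We use the following facts about quadratic forms. See \cite{NP} for (a) and (b), and \cite{CW} for (c).

\begin{Proposition}\label{prop: chaos}
Let $Q\neq0$ be a quadratic form in a centered Gaussian vector, minus its mean. Then
\begin{itemize}
\item[(a)] $\|Q\|_{L^r}\le(r-1)\|Q\|_{L^2}$ for $r\ge2$;
\item[(b)] $d_{TV}\bigl(Q/\|Q\|_{L^2},\mathcal N(0,1)\bigr)\le\sqrt{\kappa_4(Q)}/\E Q^2$, where $\kappa_4$ is the fourth cumulant;
\item[(c)] $\mathbb P(|Q|\le\tau)\le C(\tau/\|Q\|_{L^2})^{1/2}$ for $\tau>0$, with an absolute constant $C$.
\end{itemize}
\end{Proposition}

Put $\lambda=\min\{H,1-H\}$. The function $K$ from \eqref{eq: K} is even, positive and decreasing on $[0,\infty)$. All derivatives of $\ln K$ of positive order are bounded, and
\begin{equation}\label{eq: K bounds}
|(\ln K)'|\le\tfrac12,\qquad |K^{(i)}(u)|\le C_ie^{-\lambda|u|},\quad i\ge0.
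\end{equation}
Since $\int_\R\cosh(bu)\cosh^{-2}(u/2)\,du=4\pi b/\sin(\pi b)$ for $|b|<1$, we have
\begin{equation}\label{eq: J}
J_H:=\int_\R K(u)^2du=2+\frac{2\pi(2H-1)}{\sin(\pi(2H-1))},\qquad J_{1/2}=4.
\end{equation}

Consider the normalized fOU processes with all rates $e^u$, driven by a single fBm:
\[
\xi(t,u)=\frac{e^{Hu}}{\sqrt{H\Gamma(2H)}}\int_{-\infty}^te^{-e^u(t-s)}d\beta^H(s).
\]
Let $G(u,v)$ be the matrix with entries $G_{tt'}(u,v)=\E\,\xi(t,u)\xi(t',v)$, $1\le t,t'\le n$.

\begin{Lemma}\label{lem: cov}
We have $G_{tt}(u,v)=K(u-v)$. Moreover, $G(u,u)$ is nonsingular and
\begin{equation}\label{eq: G}
G(u,v)=K(u-v)\Id_n+F(u,v),\qquad |\partial_u^i\partial_v^jF_{tt'}(u,v)|\le C_{ij}e^{-\lambda(u+v)}
\end{equation}
for all $i,j\ge0$ and $u,v$ in any fixed half-line $[u_0,\infty)$. Nonsingularity and \eqref{eq: G} remain true if $\xi(t,u)$ is replaced by $\xi(t,u)-e^{-te^u}\xi(0,u)$.
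\end{Lemma}

\begin{proof}
Let $a=e^u$, $b=e^v$ and $\tau=t-t'\ge0$. The stochastic integral in $\xi(t,u)$ equals $\int_0^\infty ae^{-ar}(\beta^H(t)-\beta^H(t-r))dr$. Hence, with independent exponential variables $S_a,S_b$ of rates $a,b$, the covariance of the two integrals is
\[
\tfrac12\E\left(|\tau+S_b|^{2H}+|\tau-S_a|^{2H}-\tau^{2H}-|\tau+S_b-S_a|^{2H}\right).
\]
The law of $S_b-S_a$ is the mixture of the laws of $S_b$ and $-S_a$ with weights $a/(a+b)$ and $b/(a+b)$. The covariance is therefore
\[
\frac{b\,(\E|\tau+S_b|^{2H}-\tau^{2H})+a\,(\E|\tau-S_a|^{2H}-\tau^{2H})}{2(a+b)}.
\]
For $\tau=0$ this is $H\Gamma(2H)(a^{1-2H}+b^{1-2H})/(a+b)$, which gives $K$.

For $\tau\in\{1,\dots,n\}$, the function $h(r)=|\tau+r|^{2H}-\tau^{2H}-2H\tau^{2H-1}r$ satisfies $|h(r)|\le Cr^2$ on $\R$. The linear terms in the numerator cancel, so that
\[
G_{tt'}(u,v)=\frac{(ab)^H(\varphi_+(b)+\varphi_-(a))}{2H\Gamma(2H)(a+b)},\qquad \varphi_\pm(a)=a^2\int_0^\infty e^{-ar}h(\pm r)\,dr.
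\]
As $|(a\partial_a)^i\varphi_\pm(a)|\le C_i/a$, this expression and all its derivatives in $u,v$ are $O((ab)^{H-1})$. This proves \eqref{eq: G}. For the modified process, one adds to $G_{tt'}$ the terms $-e^{-t'b}G_{t0}-e^{-ta}G_{0t'}+e^{-ta-t'b}K$, which obey the same bounds. Finally, $\xi(0,u),\dots,\xi(n,u)$ are linearly independent, because the fOU process has an almost everywhere positive spectral density.
\end{proof}

In particular, $K$ is an integrable covariance function. Its spectral density is continuous and positive at zero, so the matrix $(K(u_j-u_k))$ is positive definite for distinct points $u_j$. The kernel $K^2$ is positive semidefinite by the Schur product theorem.

\subsection{Equilibrium weights}

Put $u_k=\ln\theta_k$ and $y_k(t)=\theta_k^Hz_k(t)/(\sigma_k\sqrt{H\Gamma(2H)})$. Then
\begin{equation}\label{eq: cov y}
\E\,y_j(t)y_k(t')=\alpha^{-2H}R_{jk}\,G_{tt'}(u_j+\ln\alpha,u_k+\ln\alpha).
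\end{equation}
For a probability vector $w=(w_1,\dots,w_N)$, the statistic
\[
Y(w)=\sum_{k=1}^Nw_k\,\frac1n\sum_{t=1}^ny_k(t)^2
\]
has mean $\alpha^{-2H}$ for every $R$. We identify $w$ with the measure $\sum_kw_k\delta_{u_k}$. For a finite measure $\mu\ge0$ on $\R$ with total mass $|\mu|$, define its potential, energy and concentration by
\[
V_\mu(u)=\int K(u-x)^2\mu(dx),\qquad\mathcal E(\mu)=\int V_\mu\,d\mu,\qquad m(\mu)=\sup_x\mu([x,x+1]).
\]
Put also $e(w)=\sum_kw_k\theta_k^{-2\lambda}$, and note that $e(w)\le Cm(w)$. Wick's formula and Lemma \ref{lem: cov} give
\begin{equation}\label{eq: cov Y}
0\le\cov(Y(w),Y(w'))-\frac2{n\alpha^{4H}}\sum_{j,k}w_jw'_kR_{jk}^2K(u_j-u_k)^2\le Ce(w)e(w').
\end{equation}
Furthermore, $Y(w)$ has the law of $\sum_id_i\zeta_i^2$, where $\zeta_i$ are independent standard normal variables and $d_i\ge0$ are the eigenvalues of the matrix $(n^{-1}w_k\E\,y_j(t)y_k(t'))$. The absolute row sums of this matrix are at most $Cm(w)$. Thus
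\begin{equation}\label{eq: kappa}
\kappa_4(Y(w))=48\sum_id_i^4\le Cm(w)^2\var Y(w).
\end{equation}

By \eqref{eq: cov Y}, the leading term of $\var Y(w)$ is largest for $R\equiv1$, and is then proportional to $\mathcal E(w)$. This suggests minimizing the energy.

\begin{Definition}
The \emph{capacity} is $\CN=1/\min_w\mathcal E(w)$, the minimum being over probability vectors of length $N$. A minimizer is called a vector of \emph{equilibrium weights}. A sequence of probability vectors $w^N$ of length $N$ is \emph{admissible} if $\CN\,\mathcal E(w^N)\to1$ and $\sup_N\CN\,m(w^N)<\infty$.
\end{Definition}

\begin{Lemma}\label{lem: cap}
\begin{itemize}
\item[(a)] Let $w^N$ be equilibrium weights and $\mu_N=\CN w^N$. Then $|\mu_N|=\mathcal E(\mu_N)=\CN$, $V_{\mu_N}(u_k)\ge1$ for $k\le N$, and $m(\mu_N)\le K(1)^{-2}$. In particular, equilibrium weights are admissible.
\item[(b)] $\CN$ is of the same order as the number of intervals $[i,i+1)$, $i\in\mathbb Z$, which meet $\{u_1,\dots,u_N\}$. In particular, $\CN\to\infty$.
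\item[(c)] If $\theta_{k+1}/\theta_k\to1$, then $\CN\sim J_H^{-1}\ln\theta_N$. In this case the weights
\begin{equation}\label{eq: explicit}
w_k^N=a_k/s_N,\qquad s_N=a_1+\dots+a_N,
\end{equation}
are admissible whenever $a_1>0$, $a_k\ge0$, $a_k\to0$ and $u_k-s_k$ has a finite limit.
\end{itemize}
\end{Lemma}

In (c) one can always take $a_1=1$ and $a_k=\ln(\theta_k/\theta_{k-1})$. If $\theta_k\sim ck^\beta$, one can take $a_k=\beta/k$.

\begin{proof}
(a) The first-order conditions on the simplex say that $V_{w^N}(u_k)\ge\mathcal E(w^N)$ for all $k\le N$, with equality if $w_k^N>0$. If a unit interval contains such a point $u_k$, its $\mu_N$-mass times $K(1)^2$ is at most $V_{\mu_N}(u_k)=1$.

(b) Let $r$ be the number of these intervals. By the Cauchy--Schwarz inequality, $\mathcal E(w)\ge K(1)^2\sum_iw([i,i+1))^2\ge K(1)^2/r$. Placing the mass $1/r$ at one point of each interval gives $\mathcal E(w)\le C/r$.

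(c) Fix $\eta>0$ and choose $b$ with $(1+\eta)\int_{-b}^bK^2\ge J_H$. Let $\mu_{N,\eta}$ be $(1+\eta)/J_H$ times the Lebesgue measure on $[u_1-b,u_N+b]$. Then
\begin{equation}\label{eq: Leb}
\begin{gathered}
1\le V_{\mu_{N,\eta}}(u_k)\le1+\eta\quad\text{for }k\le N,\\
\mathcal E(\mu_{N,\eta})\le(1+\eta)|\mu_{N,\eta}|\sim(1+\eta)^2u_N/J_H.
\end{gathered}
\end{equation}
For any $w$, the Cauchy--Schwarz inequality for the kernel $K^2$ gives $1\le(\int V_{\mu_{N,\eta}}dw)^2\le\mathcal E(w)\mathcal E(\mu_{N,\eta})$. Hence $\limsup\CN/u_N\le1/J_H$.

Conversely, take the weights \eqref{eq: explicit}. Since $a_k$ and $u_k-s_k$ are bounded, $m(w^N)\le C/s_N$. Given $\varepsilon>0$, there is $k_0$ such that $|(u_j-u_k)-(s_j-x)|\le\varepsilon$ for $j,k>k_0$ and $x\in[s_{k-1},s_k]$. By \eqref{eq: K bounds},
\[
\sum_{k>k_0}a_kK(u_j-u_k)^2\le e^\varepsilon\int_\R K(s_j-x)^2dx=e^\varepsilon J_H,\qquad j>k_0.
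\]
The pairs with $\min\{j,k\}\le k_0$ contribute $O(s_N^{-2})$ to $\mathcal E(w^N)$. Therefore $\mathcal E(w^N)\le(J_H+o(1))/s_N$. As $s_N\sim u_N$, both assertions follow.
\end{proof}

Let $\psi(y)$ be the point of $I$ closest to $y^{-1/(2H)}$, with $\psi(0)=\alpha_+$. For admissible weights define
\begin{equation}\label{eq: estimator}
\hat\alpha_N=\psi(Y(w^N))=\psi\left(\frac1{H\Gamma(2H)}\sum_{k=1}^Nw_k^N\,\frac{\theta_k^{2H}}{\sigma_k^2}\,\frac1n\sum_{t=1}^nz_k(t)^2\right).
\end{equation}

\begin{Theorem}\label{thm: upper}
The estimator \eqref{eq: estimator} is \textbf{uniformly consistent} in space, with
\begin{equation}\label{eq: upper}
\limsup_{N\to\infty}\ \CN\sup_{\alpha\in I,\,R\in\mathcal R}\E\left(\frac{\hat\alpha_N}\alpha-1\right)^2\le\frac1{2nH^2}.
\end{equation}
Let $T_N=\sqrt{2nH^2\CN}\,(\hat\alpha_N/\alpha-1)$ and $\zeta\sim\mathcal N(0,1)$. For every $z>0$,
\begin{equation}\label{eq: coverage}
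\liminf_{N\to\infty}\inf_{\alpha\in I,\,R\in\mathcal R}\mathbb P(|T_N|\le z)\ge\mathbb P(|\zeta|\le z).
\end{equation}
If $R\equiv1$ and $\alpha$ is interior to $I$, the estimator is \textbf{asymptotically normal}: $T_N\to\zeta$ in distribution. With the weights \eqref{eq: explicit}, it is \textbf{strongly consistent} for every $R$.
\end{Theorem}

\begin{proof}
Write $Y_N=Y(w^N)$. By \eqref{eq: cov Y} and admissibility, $v_N:=\frac12n\alpha^{4H}\CN\var Y_N\le1+o(1)$ uniformly, and $v_N\to1$ if $R\equiv1$. The function $\psi$ is Lipschitz and
\begin{equation}\label{eq: Taylor}
\left|\frac{\psi(y)}\alpha-1\right|\le\frac{\alpha^{2H}}{2H}|y-\alpha^{-2H}|+C|y-\alpha^{-2H}|^2,\qquad y\ge0.
\end{equation}
Together with Proposition \ref{prop: chaos}(a), this proves \eqref{eq: upper}.

Take any sequence $(\alpha_N,R_N)$ and a subsequence along which $v_N\to v\in[0,1]$. Then $\sqrt{n\CN/2}\,(\alpha_N^{2H}Y_N-1)\to\mathcal N(0,v)$ in distribution. For $v=0$ this follows from Chebyshev's inequality. For $v>0$ it follows from Proposition \ref{prop: chaos}(b), since $\kappa_4(Y_N)/(\var Y_N)^2=O(1/\CN)$ by \eqref{eq: kappa}. Now \eqref{eq: Taylor} gives \eqref{eq: coverage}, and the delta method gives asymptotic normality.

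For the weights \eqref{eq: explicit}, let $N_i$ be the first index with $s_{N_i}\ge i^2$. Since $\var Y_{N_i}\le C/i^2$, we have $Y_{N_i}\to\alpha^{-2H}$ almost surely. The whole sequence converges because $s_NY_N$ is nondecreasing and $s_{N_{i+1}}/s_{N_i}\to1$.
\end{proof}

\begin{Remark}
The quantities $\mathcal E(w)$ and $m(w)$ depend only on the total weight of each eigenvalue. If complete eigenspaces are observed, this weight may be split in proportion to $\sigma_k^2$. The estimator then involves only the sums of $\sigma_k^2$ over eigenspaces, and \eqref{eq: upper} and \eqref{eq: coverage} persist, even if some $\sigma_k$ vanish. For $A=\Delta-\Id$ on a flat torus or a sphere, the sum of $e_k(\xi)^2$ over an eigenspace does not depend on $\xi$. The estimator thus applies to independent point sources whose number and positions are unknown, provided their total variance is known.
\end{Remark}

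\subsection{Minimax risk}

So far only statistics of the form $Y(w)$ have been compared. For $\mathcal S\subset\mathcal R$, let
\[
\MN(\mathcal S)=\inf_{\tilde\alpha}\ \sup_{\alpha\in I,\,R\in\mathcal S}\E\left(\frac{\tilde\alpha}\alpha-1\right)^2,
\]
where the infimum is over all measurable functions of the data.

\begin{Theorem}\label{thm: minimax}
For every $H\in(0,1)$, every $n\ge1$ and every spectrum satisfying \eqref{eq: growth}, the estimator \eqref{eq: estimator} is \textbf{asymptotically minimax}, and
\begin{equation}\label{eq: minimax}
\MN(\mathcal R)\sim\frac1{2nH^2\,\CN},\qquad N\to\infty.
\end{equation}
If in addition $\theta_{k+1}/\theta_k\to1$, then for every $\delta>0$
\begin{equation}\label{eq: local minimax}
\MN(\mathcal R_\delta)\sim\MN(\mathcal R)\sim\frac{J_H}{2nH^2\ln\theta_N},
\end{equation}
with $J_H$ given by \eqref{eq: J}.
\end{Theorem}

The theorem rests on the next proposition, proved in the Appendix. It turns a measure whose potential is at least one on the spectrum into a lower bound.

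\begin{Proposition}\label{prop: lower}
Let $\eta\in(0,1/7]$ and $D_N\to\infty$. Let $\mu_N\ge0$ be compactly supported measures such that
\[
\sup_Nm(\mu_N)<\infty,\qquad\max\{|\mu_N|,\mathcal E(\mu_N)\}\le D_N,\qquad V_{\mu_N}(u_k)\ge1\ \text{ for }k\le N.
\]
Then
\[
\liminf_{N\to\infty}D_N\,\MN(\mathcal R)\ge\frac1{2nH^2(1+2\eta)^4}.
\]
If also $V_{\mu_N}(u_k)\le1+\eta$ for $k\le N$, the same holds for $\MN(\mathcal R_{7\eta})$. Both bounds remain valid when the solution with $X_0=0$ is observed.
\end{Proposition}

\begin{proof}[Proof of Theorem \ref{thm: minimax}]
The upper bounds follow from \eqref{eq: upper} and Lemma \ref{lem: cap}(c). For the lower bound in \eqref{eq: minimax}, use the measures of Lemma \ref{lem: cap}(a) with $D_N=\CN$. For \eqref{eq: local minimax}, use the measures in \eqref{eq: Leb} with $7\eta\le\delta$ and $D_N=(1+\eta)|\mu_{N,\eta}|$. In both cases let $\eta\to0$.
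\end{proof}

\section{Estimation in non-stationary case}\label{sec: nonstat}

Admissible weights put little mass on the slow coordinates, and the fast ones have almost forgotten the initial condition by time $1$. The same estimator can therefore be used.

\begin{Theorem}\label{thm: nonstat}
Assume that $\E x_k(0)^4\le C\sigma_k^4\theta_k^r$ for all $k$, with fixed $C$ and $r$. Then Theorem \ref{thm: upper} holds with $z_k$ replaced by $x_k$ in \eqref{eq: estimator}. If $X_0=0$, Theorem \ref{thm: minimax} holds as well.
\end{Theorem}

\begin{proof}
Let $\Delta_k=\theta_k^{2H}\sigma_k^{-2}\sum_{t=1}^n|x_k(t)^2-z_k(t)^2|$. By the definition of $x_k$ and H\"older's inequality, $\|\Delta_k\|_{L^2}\le Ce^{-\alpha_-\theta_k/2}$. Since $\psi$ is Lipschitz, the two estimators differ by at most $C\sum_kw_k^N\Delta_k$. The $L^2$ norm of this sum is at most $Cm(w^N)=o(\CN^{-1/2})$, uniformly in $\alpha$ and $R$. For the weights \eqref{eq: explicit}, the sum also tends to zero almost surely, because $\sum_ka_k\E\Delta_k<\infty$. The lower bounds for $X_0=0$ are contained in Proposition \ref{prop: lower}.
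\end{proof}

\begin{Example}
For the heat equation of Example \ref{ex: heat}, either stationary or started at zero, the estimator
\[
\hat\alpha_N=\psi\left(\frac{\sum_{k=1}^N\frac{\theta_k^{2H}}{k\,\sigma_k^2}\,\frac1n\sum_{t=1}^nx_k(t)^2}{H\Gamma(2H)\sum_{k=1}^N\frac1k}\right)
\]
is strongly consistent for every $R$. It is asymptotically minimax over $\mathcal R$ and over each $\mathcal R_\delta$, $\delta>0$, with risk
\[
\frac d{2nH^2\ln N}\left(1+\frac{\pi(2H-1)}{\sin(\pi(2H-1))}\right)(1+o(1)).
\]
\end{Example}

\section{Comparison to other estimators}\label{sec: comparison}

In this section the solution is stationary.

\subsection{Minimum-contrast estimator with equal weights}

Let $\bar Y_N=Y(\bar w^N)$, where $\bar w^N=(1/N,\dots,1/N)$. The weighted MCE of \cite{Kriz} is $\alpha_N^*=\bar Y_N^{-1/(2H)}$. Assume in this subsection and the next that $\theta_k\asymp k^\beta$ for some $\beta>0$. Then $e(\bar w^N)=O(N^{-c})$, and $\CN=O(\ln N)$ by Lemma \ref{lem: cap}(b).

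\begin{Proposition}\label{prop: equal}
The estimator $\alpha_N^*$ is weakly consistent if and only if
\begin{equation}\label{eq: criterion}
N^{-2}\sum_{j,k\le N}R_{jk}^2\to0.
\end{equation}
In particular, it is inconsistent whenever $R$ has finite rank.
\end{Proposition}

\begin{proof}
By Proposition \ref{prop: chaos}(a), $\bar Y_N$ is bounded in $L^4$. Consistency is thus equivalent to $\var\bar Y_N\to0$. By \eqref{eq: cov Y}, this means $N^{-2}\sum_{j,k\le N}R_{jk}^2K(u_j-u_k)^2\to0$. The factor $K^2$ is at most $1$, and it is at least $c(\varepsilon)>0$ when $j,k\in[\varepsilon N,N]$. There are at most $2\varepsilon N^2$ other pairs, so we obtain \eqref{eq: criterion}. An $N\times N$ correlation matrix of rank $r$ has trace $N$, and hence $\sum_{j,k}R_{jk}^2\ge N^2/r$.
\end{proof}

\subsection{Combined estimator}

For independent coordinates, $\alpha_N^*$ is much more precise than $\hat\alpha_N$. The data can decide between them by a comparison at two resolutions, in the spirit of Hodges' estimator and of Lepski's method \cite{Lep}. For $N\ge2$, put $N'=\lfloor\sqrt N\rfloor$, $\tau_N=(\ln N)^{-5}$ and
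\[
\check\alpha_N=\begin{cases}\psi(\bar Y_N)&\text{if }|\bar Y_N-\bar Y_{N'}|\le\tau_N,\\ \hat\alpha_N&\text{otherwise.}\end{cases}
\]

\begin{Theorem}\label{thm: combined}
The estimator $\check\alpha_N$ satisfies \eqref{eq: upper}, and so it is asymptotically minimax over $\mathcal R$. If $\sum_{j,k\le N}R_{jk}^2=O(N^{2-\varepsilon})$ for some $\varepsilon>0$, then almost surely $\check\alpha_N=\psi(\bar Y_N)$ for all large $N$. In particular, for $R=\Id$ and $\alpha$ interior to $I$,
\[
\sqrt N(\check\alpha_N-\alpha)\to\mathcal N\left(0,\frac{\alpha^2}{2nH^2}\right)\quad\text{in distribution.}
\]
\end{Theorem}

\begin{proof}
Write $Q=\bar Y_N-\bar Y_{N'}$ and $v=\var\bar Y_N\le C$. The risk of $\check\alpha_N$ exceeds that of $\hat\alpha_N$ by at most a constant times
\[
W=\E\bigl[(\bar Y_N-\alpha^{-2H})^2\,\mathbf 1_{\{|Q|\le\tau_N\}}\bigr].
\]
For $j\le N'$ and $k\ge N^{3/4}$ we have $K(u_j-u_k)^2\le CN^{-\lambda\beta/2}$. The indices $k<N^{3/4}$ have $\bar w^N$-mass at most $N^{-1/4}$. So \eqref{eq: cov Y} gives $\cov(\bar Y_N,\bar Y_{N'})\le b_N$ for a sequence $b_N=O(N^{-c})$ independent of $\alpha$ and $R$.

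If $v\le4b_N$, then $W\le4b_N$. Otherwise $\E Q^2\ge v-2b_N\ge v/2$. The Cauchy--Schwarz inequality and Proposition \ref{prop: chaos}(a),(c) then give
\[
W\le Cv\,(\tau_N/\sqrt v)^{1/4}\le C(\ln N)^{-5/4}.
\]
In both cases $W=o(1/\CN)$ uniformly, which proves the first assertion.

Under the additional hypothesis, \eqref{eq: cov Y} shows that $\E Q^2$ decays like a negative power of $N$. Proposition \ref{prop: chaos}(a) with large $r$ makes $\mathbb P(|Q|>\tau_N)$ summable, and the Borel--Cantelli lemma applies. For $R=\Id$, the stated limit is that of $\sqrt N(\alpha_N^*-\alpha)$, obtained in Theorem 3.1 of \cite{Kriz}.
\end{proof}

\subsection{Maximum likelihood estimator}

Suppose that $R$ is known and the eigenvalues are simple. The matrix $\Sigma=(R_{jk}K(u_j-u_k))_{j,k\le N}$ is nonsingular, as the Schur product of a correlation matrix and a positive definite matrix. The MLE of $\alpha^{-2H}$ from the single snapshot $y=(y_k(1))_{k\le N}$ is $y^\top\Sigma^{-1}y/N$, and it has the law of $\alpha^{-2H}\chi^2_N/N$. Hence $\MN(\{R\})=O(1/N)$ for every $R$.

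For the heat equation on an interval, this gives $\MN(\mathcal R_0)=O(1/N)$, whereas $\MN(\mathcal R_\delta)\sim J_H/(4nH^2\ln N)$ for each $\delta>0$. No estimator can keep the precision of the MLE for a point source under an arbitrarily small misspecification of the correlations.

\appendix

\section{Proofs from Section \ref{sec: stat}}

Only Proposition \ref{prop: lower} remains to be proved. We let $R$ vary with $\alpha$ in such a way that the score is essentially $Y(\mu_N/|\mu_N|)$. An obstacle appears for $n\ge2$ and $H\ne1/2$. The time correlations of the $k$-th coordinate are of order $\theta_k^{2H-2}$ and depend on $\alpha$, and $\sum_{k\le N}\theta_k^{4H-4}$ can be much larger than $D_N$. We therefore randomize $R$, so that the data can be almost reproduced from far fewer Gaussian variables. Two lemmas are needed.

\begin{Lemma}\label{lem: ellipsoid}
Let $\mathbf v$ be uniform on the unit sphere of $\R^{n+2}$. Let $x,x'\in\R^n$, let $\Theta,\Theta'$ be $n\times(n+2)$ matrices, and let $\varrho>0$ be the smallest of the $n$ singular values of $\Theta$. Then
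\[
d_{TV}(x+\Theta\mathbf v,\ x'+\Theta'\mathbf v)\le2n\,\frac{|x-x'|+\|\Theta-\Theta'\|}\varrho.
\]
\end{Lemma}

\begin{proof}
Denote the fraction by $s$. We may assume $s<1$, so that $\Theta'$ has rank $n$. The projection of $\mathbf v$ onto an $n$-dimensional subspace is uniform on the unit ball of that subspace (Archimedes' theorem). The two vectors are thus uniform on ellipsoids $x+E$ and $x'+E'$. Comparing support functions gives $(1-s)E\subset x'-x+E'\subset(1+s)E$. The distance is at most $1-((1-s)/(1+s))^n\le2ns$.
\end{proof}

By \eqref{eq: growth}, we can fix an even $q\ge2$ with $\sum_k\theta_k^{-\lambda(q-1)}<\infty$. Let $P(u-v)$ be the Mat\'ern correlation kernel, with spectral density proportional to $(1+\omega^2)^{-q}$. For a kernel $T(u,v)$ and finitely supported complex measures $\nu,\nu'$, put
\[
T[\nu,\nu']=\iint T\,d\nu\,d\bar\nu',\qquad\|\nu\|^2=P[\nu,\nu],\qquad\|T\|_*=\sup_{\nu,\nu'\ne0}\frac{|T[\nu,\nu']|}{\|\nu\|\,\|\nu'\|}.
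\]
Products of kernels are pointwise, and $\succeq$ is the positive semidefinite order. For matrices, write $|T|_\Sigma=\|\Sigma^{-1/2}T\Sigma^{-1/2}\|_{HS}$. This norm decreases as the positive definite matrix $\Sigma$ increases. The Fisher information of a family $\mathcal N(0,\Sigma_\epsilon)$ is $\frac12|\partial_\epsilon\Sigma_\epsilon|^2_{\Sigma_\epsilon}$.

\begin{Lemma}\label{lem: kernels}
The following statements hold with constants depending only on $q$ and $H$.
\begin{itemize}
\item[(a)] $cP\preceq PK\preceq CP$.
\item[(b)] Let $T$ be smooth and bounded together with all its derivatives, and put $\tilde T=(1-\partial_u^2)^{q/2}(1-\partial_v^2)^{q/2}T$. Then $\|T\|_*$ is at most $C$ times the norm of the integral operator $\tilde T$ on $L^2(\R)$. On any finite set, $|T|_P\le C\|\tilde T\|_{L^2(\R^2)}$.
\item[(c)] If $\varphi$ is smooth and supported in a square of side $2$, then $\|\varphi\|_*\le C\|\varphi\|_{C^{2q+4}}$ and $\|\varphi T\|_*\le C\|\varphi\|_{C^{2q+4}}\|T\|_*$ for every kernel $T$.
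\end{itemize}
\end{Lemma}

\begin{proof}
Let $\nu_\omega(du)=e^{i\omega u}\nu(du)$. The inequality $1+(x+\omega)^2\le2(1+x^2)(1+\omega^2)$ gives
\[
2^{-q}(1+\omega^2)^{-q}\|\nu\|^2\le\|\nu_\omega\|^2\le2^q(1+\omega^2)^q\|\nu\|^2.
\]
Integrating against the spectral density of $K$, which is a Schwartz probability density, proves (a). Expanding $\varphi$ in a Fourier integral proves the second bound in (c).

For (b), let $\mathcal J=(1-\partial^2)^{-q/2}$. The norm $\|\mathcal J\nu\|_{L^2}$ is a constant multiple of $\|\nu\|$, and
\[
T[\nu,\nu']=\iint\tilde T(x,x')\,\mathcal J\nu(x)\,\overline{\mathcal J\nu'(x')}\,dx\,dx'.
\]
Up to a constant, the form $T$ is therefore a compression of the operator $\tilde T$. This gives (b), and also the first bound in (c).
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop: lower}.}
Only \eqref{eq: cov y}, \eqref{eq: G} and the nonsingularity of $G(u,u)$ will be used, so the two initial conditions are treated together. Write $\mu=\mu_N$ and $D=D_N$. Two parameters $L\ge1$ and $\ell\in\mathbb N$ will be chosen, in this order. The constants $c_0,C_0$ do not depend on $\eta$, $L$ or $\ell$. The constants $c,C$ may depend on $\eta$ and $L$, and $c_\ell,C_\ell$ may depend also on $\ell$. None of them depends on $N$ or on the parameter $\epsilon$ below.\\

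\emph{Step 1: the direction of perturbation.} Let $\chi$ be a smooth even function which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
\[
B(u,v)=\int K(u-x)K(v-x)\,\mu(dx),\qquad S(u,v)=\chi\left(\frac{u-v}L\right)\frac{B(u,v)}{K(u-v)},
\]
and $B'=B-SK$. Note that $S(u,u)=V_\mu(u)$. The kernels $S$ and $SK$ vanish for $|u-v|\ge2L$. Their derivatives are bounded uniformly in $N$, because $m(\mu)\le C_0$. Lemma \ref{lem: kernels}(b) and the Schur test give
\begin{equation}\label{eq: S}
\|S\|_*+\|SK\|_*+\|K\|_*\le C.
\end{equation}
On any finite set we have
\begin{equation}\label{eq: B}
|B|_K^2\le D,\qquad|B'|_P^2\le C_0e^{-\lambda L}D.
\end{equation}
For the first bound, take vectors $\xi_x$ in a Hilbert space with $\langle\xi_x,\xi_{x'}\rangle=K(x-x')$. The operator $\int\xi_x\otimes\xi_x\,\mu(dx)$ has squared Hilbert--Schmidt norm $\mathcal E(\mu)$. The number $|B|_K$ is the Hilbert--Schmidt norm of its compression to the span of the $\xi_u$, with $u$ in the finite set. For the second bound, \eqref{eq: K bounds} and the fact that $B'=0$ for $|u-v|\le L$ give
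\[
|\tilde B'(u,v)|\le C_0e^{-\lambda L/2}\int e^{-\lambda(|u-x|+|v-x|)/2}\mu(dx).
\]
The last integral is at most $C_0$, and its norm in $L^1(\R^2)$ is at most $C_0|\mu|$. It remains to apply Lemma \ref{lem: kernels}(b).\\

\emph{Step 2: the submodel.} By \eqref{eq: S}, there is $\epsilon_0\in(0,\eta/2]$, independent of $N$, with $\epsilon_0\|S\|_*\le\eta/2$. For $|\epsilon|\le\epsilon_0$,
\[
\rho_\epsilon:=1+\eta P+\epsilon S\ \succeq\ 1+\tfrac\eta2P,
\]
where $1$ is the constant kernel. For $k\le N$ put
\[
g_k=V_\mu(u_k)^{-1/2}\le1,\qquad h_k=\bigl(1+2\eta-(1+\eta)g_k^2\bigr)^{1/2}\ge\sqrt\eta.
\]
Call $k$ \emph{high} if $u_k\ge\ell$, and \emph{low} otherwise. Given unit vectors $\mathbf v_k\in\R^{n+2}$, let $Q_{jk}=\langle\mathbf v_j,\mathbf v_k\rangle P(u_j-u_k)$ if $j$ and $k$ are both high, and $Q_{jk}=\delta_{jk}$ otherwise. Define
\[
R_{jk}=\frac{g_jg_k\,\rho_\epsilon(u_j,u_k)+h_jh_kQ_{jk}}{1+2\eta+\epsilon},\qquad j,k\le N.
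\]
This matrix is positive semidefinite. Its diagonal is $1$, because $g_k^2S(u_k,u_k)=1$. We extend it to an element of $\mathcal R$ by taking $f_k=f_N$ for $k>N$. If $V_\mu(u_k)\le1+\eta$ for all $k\le N$, then $g_jg_k\ge1/(1+\eta)$ and $h_jh_k\le2\eta$. Since $\rho_\epsilon\ge1-3\eta/2$ pointwise, we then have
\[
R_{jk}\ge\frac{1-9\eta/2}{1+5\eta/2}\ge1-7\eta.
\]
It is thus enough to bound the risk over this family of matrices.

Fix $\alpha_0$ interior to $I$ and put
\[
\alpha_\epsilon=\alpha_0\left(1+\frac\epsilon{1+2\eta}\right)^{-1/(2H)},
\]
decreasing $\epsilon_0$ so that $\alpha_\epsilon\in I$. Then $\alpha_\epsilon^{-2H}/(1+2\eta+\epsilon)$ does not depend on $\epsilon$. Let $G^\epsilon$ and $F^\epsilon$ be $G$ and $F$ with both arguments shifted by $\ln\alpha_\epsilon$. Take the following independent centered Gaussian objects:
\begin{itemize}
\item an $\R^n$-valued process $U(u)$ with covariance $\rho_\epsilon G^\epsilon$;
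\item an $n\times(n+2)$ matrix process $\Xi(u)$, whose columns are independent with covariance $PG^\epsilon$;
\item vectors $\zeta_k\sim\mathcal N(0,G^\epsilon(u_k,u_k))$ for low $k$.
\end{itemize}
By \eqref{eq: cov y}, the normalized data under $(\alpha_\epsilon,R)$ have, up to a known constant factor, the law of
\begin{equation}\label{eq: representation}
\mathbf y_k=\begin{cases}g_kU(u_k)+h_k\zeta_k&\text{for low }k,\\ g_kU(u_k)+h_k\Xi(u_k)\mathbf v_k&\text{for high }k.\end{cases}
\end{equation}
From now on, the $\mathbf v_k$ are uniform on the sphere, independent of each other and of everything else. Let $\mathbb P_\epsilon$ be the resulting law of $(\mathbf y_k)_{k\le N}$. It is a mixture of laws which all have the drift $\alpha_\epsilon$.\\

\emph{Step 3: covariance bounds.} Let $\phi_i=\phi(\cdot-i)$, $i\in\mathbb Z$, be a smooth partition of unity with $\phi$ supported in $[-1,1]$. Let $T$ be an entry of $\rho_\epsilon F^\epsilon$, of $PF^\epsilon$, or of their derivatives in $\epsilon$. By \eqref{eq: G}, \eqref{eq: S} and Lemma \ref{lem: kernels}(c), the pieces $T_{ij}(u,v)=\phi_i(u)\phi_j(v)T(u,v)$ satisfy
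\begin{equation}\label{eq: pieces}
\|T_{ij}\|_*\le Ce^{-\lambda(i+j)},\qquad i,j\ge u_1-1.
\end{equation}
We sum these bounds and use $\rho_\epsilon K=K+\eta PK+\epsilon SK$, together with \eqref{eq: S} and Lemma \ref{lem: kernels}(a). This shows that
\begin{equation}\label{eq: upper forms}
\rho_\epsilon G^\epsilon,\quad PG^\epsilon,\quad\pm\partial_\epsilon(\rho_\epsilon G^\epsilon),\quad\pm\partial_\epsilon(PG^\epsilon)\ \preceq\ C\,\Id_n\otimes P\qquad\text{on }[u_1,\infty).
\end{equation}
On $[\ell,\infty)$, the pieces \eqref{eq: pieces} contribute at most $Ce^{-2\lambda\ell}$. Also $\rho_\epsilon K\succeq K+\frac\eta2PK$ by the Schur product theorem. Hence, for all sufficiently large $\ell$,
\begin{equation}\label{eq: lower forms}
\rho_\epsilon G^\epsilon\succeq\Id_n\otimes(K+c_0\eta P),\qquad PG^\epsilon\succeq c_0\,\Id_n\otimes P\qquad\text{on }[\ell,\infty).
\end{equation}

\emph{Step 4: information on a grid.} Let $m_i=\lceil e^{\lambda i}\rceil$, and take $\ell$ so large that $m_\ell\ge q$. For $N$ with $u_N\ge\ell$, consider the grid
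\[
\mathcal G=\{i+j/m_i:\ i,j\in\mathbb Z,\ \ell\le i\le u_N,\ 0\le j<m_i\}.
\]
Let $Z'$ consist of the values of $U$ and $\Xi$ on $\mathcal G$. Let $Z$ consist of $Z'$ and the vectors $\mathbf y_k$ with low $k$. We claim that, for a suitable $L$, the Fisher information of $Z$ about $\epsilon$ satisfies
\begin{equation}\label{eq: Fisher}
\limsup_{N\to\infty}\ \sup_{|\epsilon|\le\epsilon_0}\frac{\mathcal I_Z(\epsilon)}D\le\frac n2(1+\eta)^2.
\end{equation}

On $\mathcal G$, the matrix $T_{ij}$ has at most $Ce^{\lambda i}$ nonzero rows, which bounds its rank. So \eqref{eq: pieces} gives
\[
|T|_P\le C\sum_{i,j\ge\ell}e^{\lambda i/2}e^{-\lambda(i+j)}\le C.
\]
In view of \eqref{eq: lower forms}, the values of $\Xi$ carry information at most $C$. The covariance matrix $\Sigma$ of the values of $U$ has the derivative
\[
\partial_\epsilon\Sigma=\Id_n\otimes B-\Id_n\otimes B'+\partial_\epsilon(\rho_\epsilon F^\epsilon).
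\]
By \eqref{eq: B} and \eqref{eq: lower forms},
\[
|\partial_\epsilon\Sigma|_\Sigma\le\sqrt n\,|B|_K+\frac{\sqrt n}{c_0\eta}|B'|_P+C\le\sqrt{nD}\left(1+C_0\eta^{-1}e^{-\lambda L/2}\right)+C.
\]
Choose $L$ so that $C_0\eta^{-1}e^{-\lambda L/2}\le\eta$. This proves \eqref{eq: Fisher} for $Z'$.

It remains to add the low coordinates, whose number is at most $C_\ell$. A linear functional $f$ of $Z$ is given by a family $\nu$ of measures on $\mathcal G$ and a vector $b$ of coefficients of the low coordinates. Write $\|\nu\|^2$ for the sum of the squared norms of these measures. The independent nondegenerate vectors $\zeta_k$ give $\var f\ge c_\ell|b|^2$. By \eqref{eq: lower forms} and the triangle inequality, $c\|\nu\|\le\sqrt{\var f}+C_\ell|b|$. Hence $Z$ is nondegenerate, and \eqref{eq: upper forms} yields
\[
|\partial_\epsilon\var f|\le C_\ell(\|\nu\|^2+|b|^2)\le C_\ell\var f.
\]
Thus the symmetric matrix $\Sigma_Z^{-1/2}(\partial_\epsilon\Sigma_Z)\Sigma_Z^{-1/2}$ has operator norm at most $C_\ell$, where $\Sigma_Z$ is the covariance of $Z$. The corresponding matrix for $Z'$ is, up to an isometry, its compression to a subspace of codimension at most $C_\ell$. Their squared Hilbert--Schmidt norms differ by at most twice the codimension times the squared operator norm. So $\mathcal I_Z\le\mathcal I_{Z'}+C_\ell$, and \eqref{eq: Fisher} follows.\\

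\emph{Step 5: reproducing the data from the grid.} Let $k$ be high, with $u_k\in[i,i+1)$. Take $q-1$ consecutive grid points $x_r$ of this interval within distance $q/m_i$ of $u_k$. Let $l_r$ be the values at $u_k$ of their Lagrange polynomials, which are bounded in terms of $q$. The measure $\nu_k=\delta_{u_k}-\sum_rl_r\delta_{x_r}$ annihilates polynomials of degree at most $q-2$. By Taylor's formula, its Fourier transform is bounded by $C_0(|\omega|/m_i)^{q-1}$. Therefore
\[
\|\nu_k\|\le C_0m_i^{-(q-1)}\le C_0\theta_k^{-\lambda(q-1)}.
\]
Put $\bar U_k=\sum_rl_rU(x_r)$ and $\bar\Xi_k=\sum_rl_r\Xi(x_r)$. By \eqref{eq: upper forms},
\begin{equation}\label{eq: interpolation}
\E\bigl(|U(u_k)-\bar U_k|+\|\Xi(u_k)-\bar\Xi_k\|\bigr)^2\le C\theta_k^{-2\lambda(q-1)}.
\end{equation}

Let $\mathbb Q_\epsilon$ be the law of \eqref{eq: representation} when $U(u_k)$ and $\Xi(u_k)$ are replaced by $\bar U_k$ and $\bar\Xi_k$ for high $k$. It is the image of the law of $(Z,(\mathbf v_k))$ under a map which does not depend on $\epsilon$.

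The matrix $\Xi(u_k)\Xi(u_k)^\top$ is Wishart with $n+2$ degrees of freedom, so its inverse has mean $G^\epsilon(u_k,u_k)^{-1}$. By \eqref{eq: lower forms}, the smallest singular value $\varrho_k$ of $h_k\Xi(u_k)$ satisfies
\[
\E\varrho_k^{-2}\le\eta^{-1}\tr G^\epsilon(u_k,u_k)^{-1}\le C.
\]
Now condition on $U$, $\Xi$ and $(\zeta_k)$. In the two models the low coordinates coincide, and the high ones are independent. Apply Lemma \ref{lem: ellipsoid} to each high coordinate, sum over $k$ and take expectations. By \eqref{eq: interpolation} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq: TV}
d_{TV}(\mathbb P_\epsilon,\mathbb Q_\epsilon)\le C\sum_{k:\,u_k\ge\ell}\theta_k^{-\lambda(q-1)}=:\tau(\ell).
\end{equation}
This bound is uniform in $N$ and $\epsilon$, and $\tau(\ell)\to0$ as $\ell\to\infty$ by the choice of $q$.\\

\emph{Step 6: conclusion.} We use the van Trees inequality \cite{GL}. For a smooth model with Fisher information $\mathcal I$ and a $C^1$ prior density $\varpi$ vanishing at the ends of an interval, it states that every estimator has quadratic Bayes risk at least $(\int\mathcal I\varpi+\int\varpi'^2/\varpi)^{-1}$.

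Fix $M>0$ and let $r=M/\sqrt D$, which is less than $\epsilon_0$ for large $N$. Take $\varpi(\epsilon)=r^{-1}\cos^2(\pi\epsilon/(2r))$ on $[-r,r]$, so that $\int\varpi'^2/\varpi=\pi^2/r^2$. Given an estimator $\tilde\alpha$, project it onto the interval $\{\alpha_\epsilon:|\epsilon|\le r\}$ and denote the result by $\alpha_{\tilde\epsilon}$. Uniformly in $\tilde\alpha$ and $|\epsilon|\le r$,
\[
\left|\frac{\tilde\alpha}{\alpha_\epsilon}-1\right|\ge\frac{1-o(1)}{2H(1+2\eta)}\,|\tilde\epsilon-\epsilon|.
\]
Under $\mathbb Q_\epsilon$, the estimator $\tilde\epsilon$ is a function of $(Z,(\mathbf v_k))$, whose information is $\mathcal I_Z$. Since $(\tilde\epsilon-\epsilon)^2\le4r^2$, passing to $\mathbb P_\epsilon$ changes its risk by at most $4r^2\tau(\ell)$, by \eqref{eq: TV}. The maximal risk dominates the average over $\epsilon$ and $(\mathbf v_k)$. Hence \eqref{eq: Fisher} gives, for the class $\mathcal S=\mathcal R$ or $\mathcal S=\mathcal R_{7\eta}$ in question,
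\[
\liminf_{N\to\infty}D_N\,\MN(\mathcal S)\ge\frac1{4H^2(1+2\eta)^2}\left[\left(\frac n2(1+\eta)^2+\frac{\pi^2}{M^2}\right)^{-1}-4M^2\tau(\ell)\right].
\]
Let first $\ell\to\infty$ and then $M\to\infty$. Since $1+\eta\le1+2\eta$, the proposition follows. \hfill$\square$

\end{document}
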